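# The Price of a Fixed Query Order in Crowdsourced Entity Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two standard heuristics for crowdsourced entity resolution sort the record pairs once, before the crowd is consulted, and then skip the pairs that transitivity decides. We ask how well the best algorithm of this kind can do. In the similarity model of Mazumdar and Saha, with $n$ records and a large number $k$ of entities, we determine its number of negative queries up to absolute constants. The answer is given by one point of the ROC curve of the similarity score. It can exceed the adaptive optimum by a factor of order $\log k$, even with unlimited computation. For bounded likelihood ratios, we also show that the best algorithm that sorts $d$ times makes $\Theta(k^2\min\{n/k,\log k\}^{1/d})$ negative queries.

## 1 Introduction

Entity resolution (ER) groups the records of a database by the entity they describe. In crowdsourced ER, a machine supplies noisy similarity scores, and people are paid to say whether two records match. The aim is to recover the groups with few questions.

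Wang et al. (2013) query the pairs in decreasing order of similarity (*edge ordering*). Vesdapunt, Bellare and Dalvi (2014) insert the records one at a time (*node ordering*). Node ordering is also a scan of a precomputed list, in which pairs are sorted by their later record and then by similarity. In both heuristics, the crowd's answers remove questions from the list but never rearrange it.

**Motivating example.** Suppose the crowd has confirmed two groups of three records. A new record has similarities $0.7,0.7,0.7$ to the first group and $0.8,0.1,0.1$ to the second. Both heuristics try the second group first, whereas an algorithm that sorts again can pool the scores. A cleverer precomputed list might also pool them, by guessing the groups from the similarity matrix. Can such guessing replace re-sorting?

Wang et al. posed the problem of computing the best order, and Vesdapunt et al. proved it NP-hard. That result does not say how good the best order is. Firmani, Saha and Srivastava (2016) and Mazumdar and Saha (2017a) analyse the two particular heuristics. The latter compare them with a lower bound $\Omega(\min\{nk,k^2/\mathcal H^2\})$ for adaptive algorithms, where $\mathcal H$ is the Hellinger divergence between the scores of matches and non-matches. Adaptive algorithms meet this bound within a factor $\log n$ (Mazumdar and Saha 2017b). We know of no earlier bound that separates precomputed orders from adaptive algorithms in this model.

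**Contributions.** We count negative answers, since the number of positive ones is always $n-k$.

- We find the cost of the best precomputed order up to absolute constants (Theorem 4). The Hellinger divergence does not determine it.
- For bounded likelihood ratios, we find the cost of $d$ sorts for every fixed $d$ (Theorem 5). No fixed number of sorts matches full adaptivity.
- One sort achieves cost $O(k^2)$ for all $n$ exactly when a score can prove a match (Corollary 1).
- For clusters of equal size and bounded likelihood ratios, the cost of one sort falls from $\Theta(nk)$ to $(1+o(1))\binom k2$ at a sharp threshold (Corollary 2).

Several ingredients are borrowed. Ranking by likelihood ratio goes back to Fellegi and Sunter (1969), and pooling scores over known clusters is used by Mazumdar and Saha (2017b). Geometrically growing stages are familiar from batched bandits (Perchet et al. 2016). Lemma 1 extends the moment method used for planted partitions (Banks et al. 2016) to high moments. Our threshold lies where Hajek, Wu and Xu (2017) found the threshold for recovering one hidden community.

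## 2 System model and techniques

### 2.1 Crowdsourced entity resolution

A set of $n$ elements is partitioned into $k$ hidden clusters. A pair is *green* if it lies in one cluster and *red* otherwise. The scores $W=(w_e)$ are independent, with density $f_g$ on green pairs and $f_r\ne f_g$ on red pairs. A query returns the colour of a pair.

Put $\rho=f_g/f_r\in[0,\infty]$ and $\rho_e=\rho(w_e)$. For a set $E$ of pairs, put $\rho(E)=\prod_{e\in E}\rho_e$. Let
$$\mathcal H^2=1-\int\sqrt{f_gf_r},\qquad D=\int f_g\ln\rho .$$
The *ROC curve* $\beta(x)$ is the largest probability of accepting a green score, over randomized tests that accept a red score with probability at most $x$. It is concave, nondecreasing and continuous, with $\beta(x)\ge x$ and $\beta(0)=\Pr_g(\rho=\infty)$. By the Neyman–Pearson lemma,
$$\beta(x)=\inf_{y\ge0}\Big\{yx+\int(f_g-yf_r)_+\Big\}.\tag{1}$$

The model is *regular* if $\int f_g\rho^\gamma<\infty$ for some $\gamma>0$. It is *bounded* if $\rho\le R$ for a constant $R$. Throughout, the densities are fixed, $k\to\infty$, and $n\ge k$ is arbitrary. "With high probability" means with probability $1-o(1)$.

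### 2.2 Ordering algorithms

Positive answers join the elements into *components*. To *scan* a list is to query its pairs in turn, skipping a pair if its ends lie in one component or in two components already joined by a negative answer.

A **$d$-sort algorithm** has $d$ stages. In each stage it orders all pairs, using $W$, $k$, $f_g$, $f_r$, random bits and the answers so far, and then scans this order. It may end a stage at any time, except that the last order is scanned completely. Both heuristics are one-sort algorithms.

The *cost* is the number of red pairs queried, which is always at least $\binom k2$. Let $Q_d(n,k)$ be the least expected cost that a $d$-sort algorithm can guarantee for all partitions into $k$ clusters.

Our lower bounds count queries through the following consequence of the skipping rule.

**Fact.** Suppose $v$ is alone in its component when a red pair $vw$ is scanned. Then $v$ is queried, at that moment or earlier, with an element of the cluster of $w$. If $w$ is also alone, that element is $w$.

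## 3 Information theoretic lower bounds

**Theorem 1 (One sort).** *Fix $\delta,c_0>0$. Suppose either that the model is regular and $m\le(2-\delta)\ln k/D$, or that $\beta(0)=0$ and $m$ is constant. Let*
$$2\le a\le m,\qquad c_0\le xm\le\tfrac1{20},\qquad a\beta(x)\le\tfrac1{100}.$$
*Prescribe cluster sizes so that at least $0.4k$ clusters have size $a$ and at least $0.4k$ others have size $m$. For large $k$, every one-sort algorithm has expected cost at least $k^2amx/200$ on a uniformly random partition with these sizes.*

**Theorem 2 ($d$ sorts).** *Fix $d$, and let $\rho\le R$. If $b$ is a positive integer with $b^d\le\min\{n/k,\ \ln k/(4\ln R)\}$, then $Q_d(n,k)=\Omega(k^2b)$. The constant depends only on $d$ and $R$.*

The proofs are in Sections 6 and 7. It is not enough to know that the clusters cannot be recovered from $W$, because an order profits from any list of $o(k)$ candidates that contains a match. Section 5 therefore shows that no set of pairs chosen from $W$ contains many more matches than its individual scores predict.

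## 4 Main results: analysis of the best order

For $y\ge1$, put $C_1(y)=2k^2/\beta(1/y)$, and $C_d(y)=2k^2y^{1/d}/\mathcal H^2$ for $d\ge2$.

**Theorem 3 (Upper bounds).**

*(a) In every model, $Q_d(n,k)\le C_d(n/k)$. For $d=1$ this is achieved by node ordering, with the elements in random order and $\rho$ as the similarity.*

*(b) In a regular model, fix $\delta>0$ and let $s_0=(2+\delta)\ln k/D$. Uniformly in $n$ and $d$,*
$$Q_d(n,k)\le(1+o(1))\binom k2+C_d(s_0).$$
*On inputs with no cluster smaller than $s_0$, the last term can be dropped.*

The proof is in Section 8. By (a), unlimited re-sorting costs $O(k^2/\mathcal H^2)$. By (b), $\lceil\ln\ln k\rceil$ sorts suffice for this in a regular model.

**Theorem 4.** *In a regular model, let $m_*=\min\{n/k,\ 2\ln k/D\}$. For all $k\ge k_0(f_g,f_r)$ and $n\ge k$,*
$$10^{-6}\,\frac{k^2}{\beta(1/m_*)}\ \le\ Q_1(n,k)\ \le\ 5\,\frac{k^2}{\beta(1/m_*)}.$$

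*Proof.* For the upper bound, use Theorem 3(a) if $m_*=n/k$. Otherwise use Theorem 3(b) with $\delta=2$, together with the concavity of $\beta$.

For the lower bound, take $m=\lceil m_*/2\rceil\le n/k$, $x=1/(20m)$ and $a=\lfloor1/(100\beta(x))\rfloor\le m$. Note that $\beta(x)\le\beta(1/m_*)$. If $a<2$, then $\beta(x)>1/200$ and the bound $\binom k2$ suffices. Otherwise form $\lceil0.4k\rceil$ clusters of each of the sizes $a$ and $m$, and put the other elements in the remaining clusters. Theorem 1 gives cost at least $k^2a/4000\ge10^{-6}k^2/\beta(x)$. ∎

**Theorem 5.** *In a bounded model, for every fixed $d$,*
$$Q_d(n,k)=\Theta\big(k^2\min\{n/k,\ \ln k\}^{1/d}\big),$$
*with constants depending on $d$, $f_g$ and $f_r$.*

*Proof.* Use Theorem 2 with the largest allowed $b$, and Theorem 3 with $\beta(x)\ge x$. ∎

**Corollary 1.** *In every model, $\sup_nQ_1(n,k)=O(k^2)$ if and only if $\beta(0)>0$.*

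*Proof.* If $\beta(0)>0$, Theorem 3(a) gives $2k^2/\beta(0)$. If $\beta(0)=0$, take any constant $a\ge2$. Then take a constant $m\ge a$ so large that $x=1/(20m)$ satisfies $a\beta(x)\le1/100$. Theorem 1 gives cost at least $ak^2/4000$, and $a$ was arbitrary. ∎

**Corollary 2.** *Let $\rho\le R$, fix $\delta>0$, and take a uniformly random partition into $k$ clusters of size $m$. If $m\le(2-\delta)\ln k/D$, every one-sort algorithm has expected cost $\Omega(nk/R)$. If $m\ge(2+\delta)\ln k/D$, some one-sort algorithm has expected cost $(1+o(1))\binom k2$.*

*Proof.* The case $m=1$ is trivial. Otherwise use Theorem 1 with $a=m$ and $x=1/(100Rm)$, noting that $\beta(x)\le Rx$. The second claim is Theorem 3(b). ∎

### 4.1 Illustration: three noise models

The first two models are those of Mazumdar and Saha (2017a), with $0<\epsilon<1/2$.

**Dist-1.** Here $f_g$ equals $1-\epsilon$ on $[0,\frac12)$ and $1+\epsilon$ on $[\frac12,1]$, and $f_r$ is its mirror image. Then $x\le\beta(x)\le3x$, and both $D$ and $\mathcal H^2$ are $\Theta(\epsilon^2)$. Hence
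$$Q_1=\Theta\big(\min\{nk,\ k^2\ln k/\epsilon^2\}\big),$$
while adaptive algorithms need only $O(k^2/\epsilon^2)$.

**Dist-2.** Here $f_g$ is uniform on $[\epsilon,1]$ and $f_r$ is uniform on $[0,1-\epsilon]$. Then $\beta(0)=\mathcal H^2=\epsilon/(1-\epsilon)$, so $Q_1\le2k^2/\epsilon$. If the parameters of the two models are chosen to give the same Hellinger divergence, their worst-case one-sort costs still differ by a factor of order $\log k$.

**Dist-3.** Let $f_r=1$ and $f_g(w)=\nu(1-w)^{\nu-1}$ on $[0,1]$, with $0<\nu<1$. The model is regular and $\beta(x)=x^\nu$, so $\sup_nQ_1=\Theta(k^2(\ln k)^\nu)$.

## 5 Guessing matches from the scores

Assume $\beta(0)=0$. Fix $\eta\in(0,1)$, and put $\kappa=k^{1-\eta}$ and $\lambda=\exp(k^{1-\eta/4})$. Let a set of $u$ elements be partitioned uniformly at random into at most $k$ labelled clusters, of prescribed sizes $n_i\le m=O(\log k)$.

Let $j\in\{1,2\}$, and let $N=k^{1-o(1)}$ satisfy $jN\le u/2$. A *pinning* $M$ is a set of $N$ disjoint $j$-element sets, called *pins*. Its weight $\rho(M)$ is the product of $\rho_e$ over the pins if $j=2$, and is $1$ if $j=1$. The *units* are the pins and the remaining single elements.

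Given a set $J$ of labels, call $M$ *correct* if

1. each pin lies inside a cluster with label in $J$; and
2. for any $i\ge2$ units in a common cluster, the product of $\rho_e$ over the pairs joining two different ones of these units is at most $\kappa^{i-1}$.

**Lemma 1.** *Let $\mathcal M$ be a family of pinnings that depends on $W$ and always has total weight at most $\mu$. Put $p=\sum_{i\in J}(2n_i/u)^j$. For large $k$, the expected number of correct pinnings in $\mathcal M$ is at most $\lambda\mu p^N+e^{-2k}$.*

*Proof.* Fix $M$, and let $\mathcal A$ be the event in condition 1. Expose the pins one at a time. At least $u/2$ elements are always unexposed, so $\Pr(\mathcal A)\le p^N$.

For a partition $\pi\in\mathcal A$, let $L_\pi$ be the indicator of condition 2 times the product of $\rho_e$ over the green pairs that are not pins. Let $Z$ be the average of $L_\pi$ over $\mathcal A$. Write $\mathbb E_0$ for expectation when all scores have density $f_r$. Under $\mathbb E_0$, the weight $\rho(M)$ has mean 1 and is independent of $Z$. Hence
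$$\begin{aligned}\Pr(M\in\mathcal M\text{ and }M\text{ is correct})&=\Pr(\mathcal A)\,\mathbb E_0[\rho(M)Z\mathbf 1_{M\in\mathcal M}]\\&\le\lambda p^N\,\mathbb E_0[\rho(M)\mathbf 1_{M\in\mathcal M}]+\mathbb E_0[Z\mathbf 1_{Z>\lambda}].\end{aligned}\tag{2}$$

We bound the last term by a high moment. We have $Z^\ell=\mathbb E\,L_{\pi_1}\cdots L_{\pi_\ell}$, where the $\pi_i$ are independent and uniform in $\mathcal A$.

Fix $\pi_1,\dots,\pi_{\ell-1}$. Let $\Gamma$ be the graph joining two units if they share a cluster in one of these partitions. It has at most $u\ell m$ edges. Let $\Gamma'$ consist of those edges of $\Gamma$ whose ends share a cluster in $\pi_\ell$, and let $z$ be the number of edges in a spanning forest of $\Gamma'$.

Apply condition 2 to each connected component of $\Gamma'$. This gives $L_{\pi_\ell}\le\kappa^z\rho(E)$, where $E$ is the set of $\pi_\ell$-green pairs joining different components of $\Gamma'$. The scores of $E$ occur in no earlier factor, so they integrate out:
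$$\mathbb E_0[L_{\pi_1}\cdots L_{\pi_\ell}]\le\kappa^z\,\mathbb E_0[L_{\pi_1}\cdots L_{\pi_{\ell-1}}].$$

To average over $\pi_\ell$, condition on the number of pins in each cluster. The pins then fill $N$ slots uniformly, and the other units independently fill $u-jN\ge N$ slots uniformly. A given placement of $l$ units among $S$ slots has probability $1/(S(S-1)\cdots(S-l+1))\le(e/S)^l$.

Take a forest with $i$ edges, and so with at most $2i$ vertices, and root its trees. If each tree lies in one cluster, each of the $i$ non-roots has at most $m$ possible slots once the roots are placed. So this event has probability at most $(e^2m/N)^i$. Summing over forests in $\Gamma$,
$$\mathbb E\,\kappa^z\le\sum_{i\ge0}\kappa^i\,\frac{(u\ell m)^i}{i!}\Big(\frac{e^2m}N\Big)^i\le\exp(\ell k^{1-\eta+o(1)}).$$
By induction, $\mathbb E_0Z^\ell\le\exp(\ell^2k^{1-\eta+o(1)})$. Taking $\ell=\lceil k^{\eta/3}\rceil$ gives
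$$\mathbb E_0[Z\mathbf 1_{Z>\lambda}]\le\lambda^{1-\ell}\,\mathbb E_0Z^\ell\le\exp(-\tfrac12k^{1+\eta/12}).$$
There are at most $u^u=\exp(k^{1+o(1)})$ pinnings. Summing (2) over them proves the lemma. ∎

**Revealing clusters.** For a fixed set $I$ of labels, the *$I$-view* consists of $W$, all random bits, and the clusters with labels in $I$. Let $U_I$ be the union of the other clusters. Condition on the revealed clusters, the random bits, and the scores of pairs not inside $U_I$. Then $U_I$ still carries a uniform partition with scores from the model. So Lemma 1 applies on $U_I$ to any family computed from the $I$-view. When $I$ is random, we take a union bound over its possible values.

Given an order and an integer $t$, let $T_v$ be the set of the first $t$ partners of $v\in U_I$ within $U_I$. Call $v$ *lucky* if $T_v$ meets the cluster of $v$.

## 6 Analysis of one sort: proof of Theorem 1

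Call a cluster *good* if every subset $T$ of it and every pair $e\subseteq T$ satisfy
$$\rho\big(\tbinom T2\big)\le\kappa^{|T|-1},\qquad\rho\big(\tbinom T2\setminus\{e\}\big)\le\kappa^{|T|-2}.$$
By Lemma 2 in the Appendix, we can choose $\eta$ so that a cluster of size at most $m$ is good with probability $1-o(m^{-3})$.

Select $h=\lceil0.4k\rceil$ clusters of size $a$, called *small*, and $h$ others of size $m$. Their union $U_0$ has $u_0=h(a+m)$ elements. Let $I$ consist of the unselected clusters and the selected ones that are not good. With high probability there are $o(k/m^3)$ of the latter. Then $I$ lies in a fixed list of $e^{o(k/m^2)}$ sets, and $u=|U_I|=(1-o(1))u_0$. Put $c_1=c_0/100$ and $t=\lfloor xu_0\rfloor\ge c_0k/3$.

**Counting green pairs.** For a set $F$ of pairs, put $\|F\|=\sum_{e\in F}\rho_e\mathbf 1_{\rho_e\le\kappa}$. Fix $I$, a set $J$ of labels, a number $y$, and a set $F$ of pairs in $U_I$ computed from the $I$-view. Let $p$ be as in Lemma 1 with $j=2$. We claim that the following holds with probability $1-e^{-\Omega(k/m^2)}$:

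> (∗) If all clusters in $U_I$ are good and $\|F\|\le y$, then at most $2yp+2c_1k$ pairs of $F$ lie inside clusters of $J$.

Take $N=\lceil c_1k/m^2\rceil$. If $\|F\|\le y$, let $\mathcal M$ consist of the pinnings made of pairs $e\in F$ with $\rho_e\le\kappa$. Otherwise let $\mathcal M$ be empty. Its weight is at most $y^N/N!$.

If (∗) fails, there are at least $\max\{1,(2yp)^N/N!\}$ ways to choose $N$ of the counted pairs in distinct clusters, because each choice excludes at most $m^2$ pairs. By goodness, all these pinnings are correct and belong to $\mathcal M$. Lemma 1 and Markov's inequality bound the probability of this by $\lambda2^{-N}+e^{-2k}$, proving the claim.

By a union bound, with high probability (∗) holds for the true $I$ and for all $u+1$ sets $F$ used below.

**Each list meets many clusters.** The green pairs in $U_0$ contribute at most $km^2\kappa=o(k^2)$ to any $\|F\|$. Given the partition and a fixed $t$-set $T$, the red part of $\|\binom T2\|$ is a sum of independent variables in $[0,\kappa]$, with mean at most $t^2/2$. By the Chernoff bound, it exceeds $0.9t^2$ with probability $\exp(-\Omega(k^{1+\eta}))$. There are at most $2^{u_0}$ such sets in $U_0$. So with high probability $\|\binom{T_v}2\|\le t^2$ for all $v$.

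Apply (∗) with all labels, so that $p\le4m/u$. The number of green pairs in $T_v$ is at most $8t^2m/u+2c_1k\le t/2$. Thus $T_v$ meets at least $t/2$ clusters.

**Many elements are unlucky.** Let $F=\{vw:v\in U_I,\ w\in T_v\}$. For every $y\ge0$, the red part of $\|F\|$ is at most
$$\sum_{v\in U_0}\Big(yt+\sum_{w\in U_0,\ vw\text{ red}}(\rho_{vw}-y)_+\Big).$$
By (1), this red part has mean at most $u_0^2\beta(x)$. Also $u_0^2\beta(x)\ge u_0t=\Omega(k^2)$. So $\|F\|\le3u^2\beta(x)$ with probability at least $\frac12-o(1)$.

On that event, apply (∗) to the small clusters, for which $p\le4ha^2/u^2$. They contain at most $0.24ha+2c_1k$ pairs of $F$, and each such pair makes at most two elements lucky. So at least $ha/2$ elements are unlucky.

By the Fact, each unlucky element takes part in at least $t/2$ red queries. A query is counted at most twice, so the cost is at least $hat/8$. Its expectation is therefore at least $(1-o(1))hat/16\ge(1-o(1))k^2amx/100$. ∎

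## 7 Analysis of $d$ sorts: proof of Theorem 2

Since the cost is at least $\binom k2$, we may assume $b\to\infty$. Let $h=\lfloor k/(d+1)\rfloor$. For $s=1,\dots,d$, *class $s$* consists of $h$ clusters of size $b^s$. The other clusters take the remaining elements, and the partition is uniformly random with these sizes. We show that a cheap stage makes real progress only on the largest remaining class.

We use Lemma 1 with $m=b^d$ and $\eta=1/2$. Condition 2 always holds, because $i\ge2$ units in one cluster span at most $2m(i-1)$ pairs, and $R^{2m}\le\sqrt k$.

Set $t=\lfloor h/(1200R)\rfloor$. Choose a constant $\alpha>0$ so small that
$$d\alpha k\le h/2\qquad\text{and}\qquad\sum_{i\le d\alpha k}\binom ki\le e^{t/40}.$$
Then choose a constant $\xi\in(0,\alpha)$ with $(50\xi/\alpha)^{\alpha/2}\le e^{-2}$.

Number the stages $s=d,d-1,\dots,1$. A cluster is *touched* once a pair inside it has been queried. Consider the following statement, which is true for $s=d$.

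> $(P_s)$ At the start of stage $s$, at most $(d-s)\alpha k$ clusters of classes $1,\dots,s$ are touched.

Let $I$ consist of all clusters except those of classes $1,\dots,s$ that are untouched at the start of stage $s$. When $(P_s)$ holds, $I$ has at most $e^{t/40}$ possible values, and $u=|U_I|\ge hb^s/2$.

For each possible value of $I$, simulate the earlier stages, answering "red" inside $U_I$ and truthfully elsewhere. If the algorithm is undefined on such a history, extend it arbitrarily. This computes an order for stage $s$ from the $I$-view. For the true $I$ it is the true order, since no green pair in $U_I$ has been queried. The estimates below are made for these simulated orders, without conditioning on $(P_s)$.

**Small sets of pairs contain few matches.** Let $F$ be a set of at most $t^2$ pairs in $U_I$ computed from the $I$-view. Apply Lemma 1 with all labels, $j=2$ and $N=\lceil t/20\rceil$. Here $p\le8/h$ and $\mu\le(eRt^2/N)^N$, so $\mu p^N\le(160eRt/h)^N\le e^{-N}$. We use $O(km)$ such sets $F$. By a union bound over them and over $I$, with high probability

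> (∗∗) none of them contains $t/20$ or more disjoint green pairs.

In particular, deleting a maximal green matching from $T_v$ shows that $T_v$ meets at least $0.9t$ clusters.

**A critical prefix.** Call a pair $vw$ in $U_I$ *early* if $w\in T_v$ and $v\in T_w$. For a prefix of the order, let $E$ be its set of early pairs. Let $X$ be the set of $v\in U_I$ for which the prefix contains all pairs from $v$ to $T_v$. Let $\Pi$ be the shortest prefix with
$$|X|\ge\xi bk\qquad\text{or}\qquad|E|\ge\xi bkt.$$
It exists because $u\ge\xi bk$. From now on $X$ and $E$ refer to $\Pi$, so $|X|\le\xi bk+2$ and $|E|\le\xi bkt+1$.

**Scanning all of $\Pi$ is expensive.** If $|X|\ge\xi bk$, let $\omega$ be the uniform distribution on $X$. Otherwise let $\omega(v)=\deg_E(v)/(2|E|)$. In both cases $\omega(v)\le1/(\xi bk)$. We claim that, with high probability, the lucky elements have $\omega$-mass at most $1/4$.

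Using extra random bits, draw $t$ independent samples from $\omega$, and let $S$ be the set obtained. The expected number of repetitions is at most $t^2/(\xi bk)=o(t)$. So if the lucky mass exceeds $1/4$, then with high probability $S$ contains at least $t/5$ lucky elements. By (∗∗) for $\binom S2$, more than $t/10$ of them lie in distinct clusters. These give more than $t/10$ disjoint green pairs in $\{vw:v\in S,\ w\in T_v\}$, contradicting (∗∗). This proves the claim.

Now suppose all of $\Pi$ is scanned, and apply the Fact. If $|X|\ge\xi bk$, at least $3|X|/4$ elements each take part in at least $0.9t$ red queries. Otherwise at least $|E|/2$ pairs of $E$ have two unlucky ends, and all these pairs are red and queried. In both cases the total cost is at least $\xi bkt/3$.

**Stopping inside $\Pi$ achieves little.** Let $s\ge2$, let $J$ consist of the clusters in $U_I$ of classes below $s$, and let $N=\lceil\alpha k/2\rceil$. Apply Lemma 1 twice.

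- For pinnings made of elements of $X$, we have $p\le8/b$. So $\mu p^N\le(8e|X|/(bN))^N\le(50\xi/\alpha)^N\le e^{-2k}$.
- For pinnings made of pairs of $E$, we have $p\le32/(hb^2)$. So $\mu p^N\le(eR|E|p/N)^N=O(1/b)^N\le e^{-2k}$.

Take a union bound over $I$. With high probability, fewer than $\alpha k/2$ clusters of $J$ meet $X$, and fewer than $\alpha k/2$ contain a pair of $E$. Every pair of $\Pi$ inside $U_I$ is early or has an end in $X$. So if the stage ends inside $\Pi$, then $(P_{s-1})$ holds.

Stage 1 scans its whole order. Hence, with high probability, some stage $s$ satisfies $(P_s)$ and scans all of its prefix $\Pi$. The cost is then at least $\xi bkt/3=\Omega(k^2b)$. ∎

## 8 Analysis of the algorithms: proof of Theorem 3

### 8.1 Insertion in random order

Give the elements independent uniform arrival times in $[0,1]$. To *insert* an element is to scan its pairs with all earlier elements. It is then queried at most once with each earlier cluster, and not at all after it meets its own. For distinct clusters $A$ and $A'$, let $Y$ count the elements of $A$ that are queried with $A'$ when inserted.

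**One sort.** Scan the pairs of each element by decreasing $\rho_e$, breaking ties at random. Equivalently, scan by increasing
$$q_e=\Pr\nolimits_r(\rho>\rho_e)+\zeta_e\Pr\nolimits_r(\rho=\rho_e),$$
where the $\zeta_e$ are independent and uniform on $[0,1]$. On red pairs $q_e$ is uniform. On green pairs it has distribution function $\beta$, by the Neyman–Pearson lemma.

Fix $x\in(0,1]$. If $v$ is counted by $Y$, one of the following holds.

- No earlier element of $A$ has value at most $x$ with $v$. The expected number of such $v$ is at most $\sum_{i\ge0}(1-\beta(x))^i=1/\beta(x)$.
- Some earlier element of $A'$ has a value $q\le x$ with $v$, and no earlier element of $A$ has a smaller value.

By concavity, $\beta(q)\ge q\beta(x)/x$ for $q\le x$. So the second case contributes at most
$$|A||A'|\int_0^1\tau\int_0^x(1-\tau\beta(q))^{|A|-1}\,dq\,d\tau\le\frac{|A'|x}{\beta(x)}.$$
Thus $\mathbb EY\le(1+|A'|x)/\beta(x)$.

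**$d$ sorts.** Fix $b\ge1$. The $i$th stage inserts the elements not yet inserted that arrive by time $b^{i-d}$. For each such $v$, list first its pairs with the groups $G$ resolved in earlier stages, by decreasing $\prod_{w\in G}\rho_{vw}$. Then list its pairs with the other earlier elements.

Suppose $v\in A$, and earlier stages resolved $z$ elements of $A$. If $z\ge1$, then $v$ is queried with $A'$ only if $A'$ has a resolved group whose product is at least that of $A$. We have $\mathbb E_r\rho^{1/2}=\mathbb E_g\rho^{-1/2}=1-\mathcal H^2$. So Markov's inequality, applied to the square root of the ratio of the products, bounds this probability by $(1-\mathcal H^2)^z$. This bound is trivially true for $z=0$.

If $v$ arrives at time $\tau>b^{1-d}$, everything that arrived by time $\tau/b$ was resolved in earlier stages. Hence
$$\mathbb EY\le|A|b^{1-d}+|A|\int_0^1(1-\mathcal H^2\tau/b)^{|A|-1}d\tau\le|A|b^{1-d}+b/\mathcal H^2.$$

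Now consider at most $k$ clusters, with at most $ky$ elements in total. Take $x=1/y$ or $b=y^{1/d}$, and sum over ordered pairs $A,A'$. The total is at most $C_d(y)$, which proves (a).

The events counted above involve only data inside $A\cup A'$. So they also bound $Y$ when insertion is run on any set containing $A\cup A'$, even a set chosen from $W$.

### 8.2 Finding large clusters before querying

Put $K=\ln k$, and define $\theta<D$ by $\theta s_0=(2+\delta/2)K$. A set $E$ of pairs is *heavy* if $\rho(E)\ge e^{\theta|E|}$. A set $S$ of elements is *cohesive* if every cut of $S$ into two nonempty parts is heavy. The first two steps below use only $W$.

1. For $s=n,n-1,\dots$, while $s>K^2$, remove cohesive $s$-sets one at a time until none remains. Let $U$ be the set left at the end.
2. *Accept* every cohesive $S\subseteq U$ of size $s\in[s_0,K^2]$ that is *closed*. Closed means that there are no $v\in U\setminus S$ and $T\subseteq S$ with $|T|\ge s-\sqrt s$ for which the pairs from $v$ to $T$ form a heavy set.
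3. Scan the pairs inside removed sets, in order of removal, and then the pairs inside accepted sets.
4. Run the insertion of Section 8.1, with $y=s_0$, on the elements that lie in none of these sets.
5. Scan all remaining pairs.

Step 3 begins the first stage and step 5 ends the last, so no extra sort is used.

Let $\mathcal F_s$ be the event that some cluster of size $s$ is not cohesive, or that the union of the clusters of size at most $s$ contains a cohesive $s$-set that is not a cluster. By Lemma 3 in the Appendix, $\Pr(\mathcal F_s)\le e^{-\Omega(s)}$ for $s>K^2$.

Suppose $s>K^2$ is the largest index for which $\mathcal F_s$ occurs. Then all larger clusters are removed first and merged at no cost. At most $ks$ components remain, so the cost is at most $(ks)^2$. These events therefore add $o(1)$ to the expected cost.

Otherwise $U$ is the union of the clusters of size at most $K^2$, and at most $K^4$ queries are made between any two clusters. By Lemma 3, the following contribute $o(k^2)$ to the expected cost:

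- the event that some accepted set meets two clusters;
- the queries involving clusters in $U$ that have size at least $s_0$ but are not accepted.

Apart from these, the clusters smaller than $s_0$ go entirely to step 4, and the queries among them contribute at most $C_d(s_0)$. Any other two clusters are both fully merged before a pair between them is scanned, so they cost one query. This proves (b). ∎

## 9 Observations

When $n/k\le2\ln k/D$, Theorems 3(a) and 4 show that node ordering, with a random order and likelihood-ratio scores, is within an absolute constant of the best precomputed order in the worst case. In that range, more than a constant-factor improvement requires re-sorting.

The results are asymptotic in $k$, and we ran no experiments. The algorithms know $f_g$ and $f_r$. The one in Section 8.2 also knows $k$ and uses exhaustive search, and we do not know whether its cost is attainable in polynomial time. The lower bound for $d\ge2$ is proved only for bounded models.

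## Appendix: two probability estimates

**Lemma 2.** *Under either hypothesis of Theorem 1, there is $\eta\in(0,1)$ such that a cluster of size at most $m$ is good with probability $1-o(m^{-3})$.*

*Proof.* If $m$ is constant and $\beta(0)=0$, goodness concerns finitely many almost surely finite variables. Since $\kappa\to\infty$, any $\eta$ works.

In the regular case take $\eta=\delta/8$. The quantity $D'=\gamma^{-1}\ln\mathbb E_g\rho^\gamma$ tends to $D$ as $\gamma\downarrow0$. So we can fix $\gamma$ with $D'(m+3)/2\le(1-2\eta)\ln k$ for large $k$.

The goodness conditions with bound $\kappa^0$ concern empty products. A condition with bound $\kappa^z$, $z\ge1$, involves at most $z(m+3)/2$ pairs. By Markov's inequality for the $\gamma$th power, it fails with probability at most $k^{-\gamma\eta z}$. There are at most $2m^{z+4}$ such conditions. Summing over $z$ gives $k^{-\gamma\eta+o(1)}$. ∎

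**Lemma 3.** *In Section 8.2, $\Pr(\mathcal F_s)\le e^{-\Omega(s)}$ for $s>K^2$. Moreover, suppose step 2 is run on the union $U$ of the clusters of size at most $K^2$. Then each of the following has probability at most $k^{-\Omega(1)}$: (i) a given cluster in $U$ of size at least $s_0$ is not accepted; (ii) some accepted set meets two clusters.*

*Proof.* A set $E$ of red pairs is heavy with probability at most $e^{-\theta|E|}$, by Markov's inequality. A set $E$ of green pairs fails to be heavy with probability at most $e^{-c|E|}$, for a constant $c>0$. This is the Chernoff bound, which applies because $\theta<D$ and $\mathbb E_g\rho^{-1}\le1$. For every constant $c'>0$ and large $s$,
$$\sum_{i=1}^{s-1}\binom si e^{-c'i(s-i)}\le2\sum_{i\ge1}(se^{-c's/2})^i=e^{-\Omega(s)}.\tag{3}$$
So a cluster of size $s$ is cohesive with probability $1-e^{-\Omega(s)}$.

Suppose a cohesive $s$-set meets $l\ge2$ clusters, in parts of sizes $s_1,\dots,s_l$. Multiplying the conditions for the $l$ cuts around these parts shows that its red pairs form a heavy set. This has probability at most
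$$\prod_{i=1}^le^{-\theta s_i(s-s_i)/2}.\tag{4}$$
Among clusters of size at most $s$, the expected number of such sets is at most $\sum_{l\ge2}(ke^{-\Omega(s)})^l$, by (3) and (4). Since $k=e^{o(s)}$ for $s>K^2$, the bound on $\Pr(\mathcal F_s)$ follows.

Now let $s_0\le s\le K^2$, and note that $|U|\le kK^2$. A cluster of size $s$ fails to be closed with probability at most $kK^2(s+1)^{\sqrt s}e^{-\theta(s-\sqrt s)}\le1/k$. Together with (3), this proves (i).

For (ii), consider first the $s$-sets whose parts all have size below $s-\sqrt s$. By (4), the expected number of cohesive ones is at most $\sum_{l\ge2}\sigma^l$, where
$$\sigma=k\sum_{1\le i<s-\sqrt s}K^{2i}e^{-\theta i(s-i)/2}.$$
The logarithm of the summand is convex in $i$. The summand is at most $k^{-1-\delta/4+o(1)}$ at $i=1$, and is $e^{-\Omega(s^{3/2})}$ at $i=s-\sqrt s$. Hence $\sigma\le k^{-\delta/4+o(1)}$.

Any other $s$-set $S$ meeting two clusters has a part $T=S\cap A$ of size $s-l$, where $A$ is a cluster and $1\le l\le\sqrt s$. If $S$ is accepted, the red pairs between $T$ and $S\setminus T$ form a heavy set. Also, since $S$ is closed, for each $v\in A\setminus T$ the green pairs from $v$ to $T$ do not form a heavy set. These events are independent, and
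$$\sum_{T\subseteq A}e^{-cs|A\setminus T|/2}\le(1+e^{-cs/2})^{K^2}\le2.$$
So the expected number of such accepted sets is at most
$$2k\sum_{l\ge1}\big(kK^2e^{-\theta(s-\sqrt s)}\big)^l\le k^{-\delta/2+o(1)}.$$
Summing over the at most $K^2$ values of $s$ proves (ii). ∎
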